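\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathrm{E}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\bPhi{\bar\Phi}

\begin{document}
\title{Dynamic Normal Copulas with Feedback:\\ All Limit Laws for Maxima of Aggregated Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Suppose that daily returns are conditionally standard normal and that their correlation matrix may react to the past. The sum over $k$ days then has exactly normal marginals. In every dimension $d$ we determine all limit laws for the normalized maxima of $n$ independent sums of this kind. If the correlations may depend on $n$, the limits form a class $\G_k$ generated by $k$ conditionally lognormal martingale steps, and $\G_1$ consists of the known mixtures of H\"usler--Reiss laws. If one model is used for all $n$ and $k\ge2$, the limits are exactly $\G_{k-1}$; tail dependence then requires perfect correlation on the first day with positive probability. In continuous time, every extreme value copula is the limit for some fixed model. For finite $k$, the largest distance from an extreme value copula to $\G_k$, measured between Pickands functions, is $\exp\{-(1+o(1))\sqrt{k/8}\}$ when $d=2$, but is of exact order $k^{-1/2}$ for each fixed $d\ge3$.
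\end{quote}

\section{Introduction}

Let $\varepsilon_1,\dots,\varepsilon_k$ be $d$-dimensional random vectors adapted to a filtration $\F_0\subset\dots\subset\F_k$, and assume that
\begin{equation}\label{model}
\varepsilon_i\mid\F_{i-1}\sim N(0,R_i),
\end{equation}
where $R_i$ is an $\F_{i-1}$-measurable correlation matrix, possibly singular. One may think of $\varepsilon_i$ as the standardized returns of $d$ assets on day $i$. Their conditional copula is normal, and each coordinate on its own is Gaussian white noise. We call (\ref{model}) a \emph{$k$-day model} and $S=k^{-1/2}(\varepsilon_1+\dots+\varepsilon_k)$ its \emph{return}. Whatever the $R_i$ are, $S$ has standard normal marginals. For independent returns $S^{(1)},\dots,S^{(n)}$, the law of the normalized componentwise maxima is described by
\begin{equation}\label{Gn}
G_n(x)=\P\Big(n\min_{1\le l\le n}\bPhi(S^{(l)}_j)\ge x_j,\ j=1,\dots,d\Big),\qquad x\in[0,\infty)^d,
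\end{equation}
where $\bPhi=1-\Phi$ is the standard normal survival function.

The case $k=1$ is well studied. A fixed correlation below one gives independent maxima in the limit (Sibuya (1960)), and so does a random correlation that is almost surely below one (Manner and Segers (2011)). H\"usler and Reiss (1989) obtained dependent limits by letting the correlation tend to one with $n$. Liao, Peng, Peng and Zheng (2015) took the correlation of the $l$-th bivariate observation to be $1-m(l/n)/\log n$, with $m$ continuous and positive, and showed that $G_n\to e^{-\ell}$ with
\begin{equation}\label{liao}
\ell(x)=\int_0^1\Big\{x_1\Phi\Big(\sqrt{m(s)}+\frac{\log(x_1/x_2)}{2\sqrt{m(s)}}\Big)+x_2\Phi\Big(\sqrt{m(s)}+\frac{\log(x_2/x_1)}{2\sqrt{m(s)}}\Big)\Big\}\,ds.
\end{equation}
Engelke, Kabluchko and Schlather (2015) proved that mixtures of H\"usler--Reiss laws are the only limits for bivariate arrays with unit variances, and gave sufficient conditions for convergence to such mixtures when $d\ge3$.

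These results repair the tail independence of the normal copula only in part. The model has to change with the sample size, and the limits are special: for instance, (\ref{liao}) is always symmetric in $x_1$ and $x_2$. Moreover, the correlation in these papers is exogenous. In the dynamic models of Engle (2002) and Patton (2006) it reacts to past returns, and risk is often assessed over several days. In continuous time, copulas of Brownian motions coupled through such feedback have been studied by Jaworski and Krzywda (2013) and Deschatre (2016). We know of no description of the extremal dependence that feedback can produce.

In this paper we give that description for (\ref{Gn}). When the model may depend on $n$, the possible limits form a class $\G_k$ built from $k$ conditionally lognormal martingale steps. When it may not, and $k\ge2$, they form $\G_{k-1}$. So a single two-day model already produces (\ref{liao}). In continuous time a single model can produce any extreme value copula. We also find how fast $\G_k$ fills the set of all extreme value copulas. The worst-case error is $\exp\{-(1+o(1))\sqrt{k/8}\}$ for two variables and of order $k^{-1/2}$ for any fixed larger number.

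The mechanism is as follows. An extreme sum of normal variables is made of summands that are all large, so the first day reveals the level of the extreme. On later days the differences between the coordinates, multiplied by this level, act as log-likelihood ratios in an adaptively designed Gaussian experiment. Here we draw on two known representations: tail dependence functions are expected maxima of mean-one variables (de Haan (1984), Molchanov (2008)), and such maxima are Bayes payoffs of finite experiments (Blackwell (1953)). Our upper bound for $d\ge3$ uses the stochastic localization of Eldan (2013), in the form given by El Alaoui and Montanari (2022). Its discretization follows the analysis of diffusion samplers, as in Benton et al.\ (2024), and the use of a nonuniform grid goes back to work on discrete hedging such as Geiss (2002).

Section 2 states the results and Section 3 gives examples. The proofs are collected in Section 4.

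\section{Methodology}

Write $|x|_1=x_1+\dots+x_d$. Let $\D$ be the set of stable tail dependence functions, that is, of functions
\[
\ell_W(x)=\E\max_{1\le j\le d}x_jW_j,\qquad W_j\ge0,\quad \E W_j=1 .
\]
The extreme value copulas are exactly the functions $\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$ with $\ell\in\D$. The set $\D$ is convex, and compact under
\[
\|\ell-\ell'\|=\sup_{|x|_1=1}|\ell(x)-\ell'(x)|,
\]
which is the uniform distance between Pickands functions; see Molchanov (2008).

An \emph{$r$-step rule} consists of a uniform variable $U$ and standard normal vectors $Y_1,\dots,Y_r$ in some $\mathbb R^q$, all independent, together with bounded \emph{shifts} $\mu_{ij}\in\mathbb R^q$ that are measurable functions of $U,Y_1,\dots,Y_{i-1}$. It generates the martingales
\begin{equation}\label{W}
W_{ij}=\exp\sum_{h=1}^i\Big(\mu_{hj}^TY_h-\frac12|\mu_{hj}|^2\Big),\qquad W_j=W_{rj}.
\end{equation}
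Let $\G_r\subset\D$ be the closure of the set of all $\ell_W$ obtained in this way. If $r=1$ and the shifts are nonrandom, $\ell_W$ is the H\"usler--Reiss function with variogram $|\mu_{1j}-\mu_{1j'}|^2$. Hence $\G_1$ is the closed convex hull of the H\"usler--Reiss functions.

\subsection{Convergence of maxima and tail coefficient}

We begin with triangular arrays.

\begin{theorem}\label{th1}
Let $d\ge2$ and $k\ge1$. For each $n$ let $S^{(1)},\dots,S^{(n)}$ be independent returns of $k$-day models that may depend on $n$ and on the index $l$.
\begin{itemize}
\item[i)] If $G_n$ converges pointwise, then its limit is $e^{-\ell}$ for some $\ell\in\G_k$.
\item[ii)] Every $\ell\in\G_k$ occurs in this way, even with identically distributed returns in each row.
\end{itemize}
\end{theorem}

\begin{remark}
In the models used for ii), $(1-R_{i,jj'})\log n$ is approximately $k|\mu_{ij}-\mu_{ij'}|^2/4$. This is the H\"usler--Reiss condition with a parameter that depends on the past. The dependence on the past is essential. If all $R_i$ are $\F_0$-measurable, then $S$ is the return of a one-day model, and only $\G_1$ can occur.
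\end{remark}

Dispensing with the triangular array costs exactly one day. Below, $\mathbf 1=(1,\dots,1)^T$ and $e_j$ is the $j$-th unit vector.

\begin{theorem}\label{th2}
Let $d\ge2$ and $k\ge2$, and let $S^{(1)},S^{(2)},\dots$ be independent copies of the return $S$ of one $k$-day model.
\begin{itemize}
\item[i)] If $G_n$ converges pointwise, then its limit is $e^{-\ell}$ for some $\ell\in\G_{k-1}$. For $j\ne j'$, the tail coefficient $2-\ell(e_j+e_{j'})$ is at most $\P(R_{1,jj'}=1)$.
\item[ii)] Every $\ell\in\G_{k-1}$ occurs in this way. Given $\eta>0$ and a correlation matrix $R$ such that $kR-\mathbf1\mathbf1^T$ is positive semidefinite, the model can be chosen so that the law of $S$ is within $\eta$ of $N(0,R)$ in total variation.
\end{itemize}
\end{theorem}

\subsection{Continuous time}

If the correlation can be revised arbitrarily often, no restriction on the limit remains.

\begin{theorem}\label{th3}
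Let $d\ge2$, $\ell\in\D$ and $\eta>0$, and let $R$ be a nonsingular correlation matrix. There is a continuous $d$-dimensional martingale $(X_t)_{0\le t\le1}$, each coordinate of which is a standard Brownian motion, such that $G_n\to e^{-\ell}$ for independent copies of $S=X_1$, and such that the law of $X_1$ is within $\eta$ of $N(0,R)$ in total variation.
\end{theorem}

\begin{remark}
The martingale that we construct has perfectly correlated coordinates on a short initial interval. After that its instantaneous correlation matrix $R_t$ is piecewise constant. By Corollary 3.7 of Brunick and Shreve (2013), the same law of $X_1$ is obtained from a weak solution of the equation with local correlation matrix $\E(R_t\mid X_t=x)$. So it suffices to let the correlation depend on time and on the current position.
\end{remark}

\subsection{Accuracy for a finite number of days}

Define
\[
\mathcal E_d(k)=\sup_{\ell\in\D}\ \inf_{\ell'\in\G_k}\|\ell-\ell'\| .
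\]
By Theorems \ref{th1} and \ref{th2}, this is the worst-case error in matching a given extremal dependence structure by an array of $k$-day models, or by a fixed $(k+1)$-day model.

\begin{theorem}\label{th4}
As $k\to\infty$,
\[
\mathcal E_2(k)=\exp\big\{-(1+o(1))\sqrt{k/8}\big\}.
\]
\end{theorem}

\begin{theorem}\label{th5}
There is an absolute constant $c>0$ such that, for all $d\ge3$ and $k\ge1$,
\[
\frac c{\sqrt k}\le\mathcal E_d(k)\le5\sqrt{\frac{\log d}k}.
\]
\end{theorem}

\begin{remark}
The two rates have different causes. For $d=2$ the ratio $W_2/W_1$ moves on a line, and the obstacle is that a Gaussian step can overshoot its target. The constant $1/8$ is half of the constant in Hardy's inequality. For $d\ge3$ the target may impose a linear relation among the $W_j$, which a lognormal step cannot preserve. We do not know the exact dependence of $\mathcal E_d(k)$ on $d$.
\end{remark}

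\section{Examples}

First, let $d=k=2$, let $m\ge0$ be bounded and measurable, and let $U$ be uniform and $\F_0$-measurable. Take $\varepsilon_{11}=\varepsilon_{12}$ on the first day, and correlation
\[
\rho_2=\big\{1-4m(U)/\varepsilon_{11}^2\big\}_+^{1/2}
\]
on the second. This is the construction of Lemma \ref{lem2} ii) below with $\mu_{11}=0$ and $\mu_{12}=2\sqrt{m(U)}$. So the limit of the maxima is given by (\ref{liao}), although the model does not involve $n$.

Second, two steps already give asymmetric tails. Let $d=2$, $q=1$, $\mu_{11}=\mu_{21}=0$, $\mu_{12}=\sigma>0$ and $\mu_{22}=\theta I(W_{12}<1)$. Letting $\theta\to\infty$ gives $\ell\in\G_2$ with
\[
x_1+x_2-\ell(x)=\E\{\min(x_1,x_2W_{12})I(W_{12}\ge1)\}.
\]
The right side tends to $x_1\bPhi(\sigma/2)$ as $x_2\to\infty$, and to $x_2\Phi(\sigma/2)$ as $x_1\to\infty$. Hence $\ell\notin\G_1$.

Finally, for independent unit Fr\'echet variables $\zeta_1,\zeta_2$, the vector $(\zeta_1,\zeta_2,\max(\zeta_1,\zeta_2)/2)$ has stable tail dependence function
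\begin{equation}\label{star}
\ell^*(x)=\max(x_1,x_3/2)+\max(x_2,x_3/2).
\end{equation}
This simple function attains the lower bound in Theorem \ref{th5}.

\section{Proofs}

Below, $c$ and $C$ are positive absolute constants that may change from line to line. For $0<u<1$ put $T=\bPhi^{-1}(u)$ and
\[
A_u(x)=\{\bPhi(S_j)<ux_j\text{ for some }j\},\qquad Q_u(x)=\P(A_u(x))/u .
\]
The function $Q_u$ is $1$-Lipschitz for $|\cdot|_1$. The same holds for its restriction to any event and for every $\ell\in\D$. Pointwise approximations among these functions are therefore uniform on bounded sets, and we may assume that all $x_j>0$. As $u\to0$, the event $\bPhi(S_j)<ux_j$ is $\{S_j>T_j\}$ with $T_j=T-(\log x_j+o(1))/T$.

\begin{lemma}\label{lem1}
i) $\G_r$ is compact and convex. If the coordinates are split into blocks $J$, and $\ell_J$ belongs to $\G_r$ in the variables $x_J$, then $\sum_J\ell_J(x_J)$ belongs to $\G_r$.

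ii) $\D$ is the closed convex hull of the functions $\ell_p(x)=\sum_{\omega=1}^d\max_jx_jp_j(\omega)$, where $p_1,\dots,p_d$ are probability vectors on $\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
i) $\G_r$ is closed in $\D$, and it is convex because $U$ can be used to choose between two rules. For the last claim, run rules for the blocks on independent noises. Multiply the $W_j$ with $j\in J$ by $\Xi_J=\exp(\theta\xi_J-\theta^2/2)$, where the $\xi_J$ are further standard normal coordinates of $Y_1$. With $M_J=\max_{j\in J}x_jW_j$ and $J\ne J'$,
\[
\E\min(\Xi_JM_J,\Xi_{J'}M_{J'})\le e^{-\theta^2/4}(\E M_J\,\E M_{J'})^{1/2}.
\]
So $\E\max_J\Xi_JM_J\to\sum_J\E M_J$ as $\theta\to\infty$.

ii) Approximate $W$ in $L^1$ by its conditional expectation on a finite $\sigma$-field. This gives a function $\sum_\omega\lambda_\omega\max_jx_jw_j(\omega)$ with nonzero vectors $w(\omega)\ge0$ and $\sum_\omega\lambda_\omega w_j(\omega)=1$ for all $j$. The $\lambda\ge0$ satisfying these $d$ equations form a bounded polytope, whose vertices have at most $d$ nonzero entries.
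\end{proof}

Next we turn a rule into a model. Let $B$ be a standard Brownian motion independent of the rule. Let $0\le t_0<\dots<t_r=1$, $h_i=t_i-t_{i-1}$ and $\Delta_iB=B_{t_i}-B_{t_{i-1}}$. Fix $z_*>0$ with $z_*^2h_i\ge|\mu_{ij}|^2$ for all $i,j$. For $z\ge z_*$ put
\begin{equation}\label{constr}
S_j=B_{t_0}+\sum_{i=1}^r\Big\{\Big(1-\frac{|\mu_{ij}|^2}{z^2h_i}\Big)^{1/2}\Delta_iB+\frac{\mu_{ij}^TY_i}z\Big\}.
\end{equation}
We use either $t_0=0$ and $z=T$, or $t_0>0$ and $z=B_{t_0}/t_0$. In the second case, on $\{z<z_*\}$ the period after $t_0$ is completed with arbitrary correlations. Given the past, the $i$-th summands in (\ref{constr}) are jointly centered normal with variances $h_i$. Hence $S$ is the return of a $k$-day model if $t_0=0$, $r=k$ and $h_i=1/k$, and also if $r=k-1$ and $t_0=h_i=1/k$.

\begin{lemma}\label{lem2}
Fix a rule and the times $t_i$, and let $u\to0$.

i) If $t_0=0$ and $z=T$, then $Q_u\to\ell_W$. The same holds if $r=1$ and the shifts are nonrandom, depend on $u$, and converge to those of the rule.

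ii) If $t_0>0$ and $z=B_{t_0}/t_0$, then with $\nu_T=N(T,(1-t_0)/t_0)$,
\[
\P(A_u(x),\,z\in I)/u-\ell_W(x)\nu_T(I)\to0
\]
uniformly in $x\in[0,1]^d$ and in Borel sets $I$.
\end{lemma}

\begin{proof}
Write $B_t=tB_1+B^0_t$, where the bridge $B^0$ is independent of $B_1$ and of the rule. Define $v$ by $B_1=T+v/T$, and condition on $v$. In both cases $z/T\to1$ and $\Delta_iB/(h_iT)\to1$. Expanding the square root in (\ref{constr}) gives
\[
T(S_j-B_1)\to\sum_{i=1}^r\Big(\mu_{ij}^TY_i-\frac12|\mu_{ij}|^2\Big)=\log W_j .
\]
For all but countably many $v$, the indicator of $A_u(x)$ thus converges in probability to that of $\{\max_jx_jW_j>e^{-v}\}$. This event is independent of $B^0$. In case ii), $z$ is a function of $B^0$ whose conditional law is within $o(1)$ of $\nu_T$ in total variation. The density of $v$, divided by $u$, tends to $e^{-v}$ locally uniformly. Hence, uniformly in $I$,
\[
\frac1u\P(A_u(x),\,z\in I,\,|v|\le M)=\nu_T(I)\int_{-M}^Me^{-v}\,\P\big(\max_jx_jW_j>e^{-v}\big)\,dv+o(1).
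\]
In case i) the same holds with the condition on $z$ and the factor $\nu_T(I)$ omitted. The integral tends to $\ell_W(x)$ as $M\to\infty$.

For the remainder, apply this calculation to one coordinate. Since $S_j$ is exactly standard normal,
\[
\frac1u\P(S_j>T_j,\,|v|>M)\to x_j-\int_{-M}^Me^{-v}\,\P(x_jW_j>e^{-v})\,dv .
\]
This tends to zero as $M\to\infty$, because $\E W_j=1$.
\end{proof}

Put $D(Q,\G)=\inf_{\ell\in\G}\sup_{x\in[0,1]^d}|Q(x)-\ell(x)|$. Let $\delta_k(u)\le d$ be the supremum of $D(Q_u,\G_k)$ over all $k$-day models of dimension at most $d$.

\begin{lemma}\label{lem3}
As $u\to0$, i) $\delta_k(u)\to0$ for every $k\ge1$, and ii) $D(Q_u,\G_{k-1})\to0$ for any one $k$-day model with $k\ge2$.
\end{lemma}

\begin{proof}
The function $D(\cdot,\G_r)$ is convex. By conditioning on $R_1$, and by bounded convergence in ii), we may assume that $R_1$ is nonrandom. Enlarging the probability space if necessary, write $\varepsilon_{1j}=a_j^T\xi$ with unit vectors $a_j$ and a standard normal vector $\xi$.

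For i) we use induction on $k$. Take any sequence $u\to0$ and any sequence of models. It suffices to find a subsequence along which $D(Q_u,\G_k)\to0$. We may therefore assume that each $T|a_j-a_{j'}|$ has a limit in $[0,\infty]$. Put $j$ and $j'$ in the same block if this limit is finite.

\emph{Different blocks.} Given $S_j>T$, the vector $\xi-Ta_j/\sqrt k$ is tight. If $j$ and $j'$ lie in different blocks, the laws of $\xi$ given $S_j>T$ and given $S_{j'}>T$ are thus asymptotically singular. Hence
\begin{equation}\label{blocks}
\P(S_j>T,S_{j'}>T)\le\E\min\{\P(S_j>T\mid\xi),\P(S_{j'}>T\mid\xi)\}=o(u).
\end{equation}
By Bonferroni's inequality, $Q_u$ is within $o(1)$ on $[0,1]^d$ of the sum of the corresponding functions for the blocks. By Lemma \ref{lem1} i) it remains to treat a single block.

\emph{One block.} After a rotation, $\xi=(Z,Y)$ with $Z$ scalar, and
\[
\varepsilon_{1j}=(1-|b_j|^2)^{1/2}Z+b_j^TY,\qquad b_j=O(1/T).
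\]
Along a subsequence, $Tb_j/\sqrt k\to\mu_j$. If $k=1$, Lemma \ref{lem2} i) finishes the proof.

Let $k\ge2$, and put $V_j=\exp(\mu_j^TY-|\mu_j|^2/2)$. Let $S'$ be the return of days $2,\dots,k$, which form a $(k-1)$-day model given $\xi$. Then
\[
A_u(x)=\{\bPhi(S'_j)<u_j(x)\text{ for some }j\},\qquad u_j(x)=\bPhi\Big(\frac{\sqrt k\,T_j-\varepsilon_{1j}}{\sqrt{k-1}}\Big).
\]
Put $\tau=(\sqrt k\,T-Z)/\sqrt{k-1}$ and $\bar u=\bPhi(\tau)$. Since $\E\bar u=u$, the formula $d\tilde\P=(\bar u/u)\,d\P$ defines a probability measure. Under it $Z-T/\sqrt k$ is tight, and $Y$ is standard normal and independent of $Z$. Consequently, in $\tilde\P$-probability,
\[
\tau/T\to\sqrt{(k-1)/k},\qquad \varepsilon_{1j}=Z+\frac{\sqrt k}T(\log V_j+o(1)).
\]
The argument of $\bPhi$ in $u_j(x)$ is thus $\tau-(\log(x_jV_j)+o(1))/\tau$, so $u_j(x)/\bar u-x_jV_j\to0$ in probability. Both terms are nonnegative with mean $x_j$ under $\tilde\P$, and $V_j$ has a fixed law. Scheff\'e's argument gives
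\begin{equation}\label{scheffe}
\tilde\E\,|u_j(x)/\bar u-x_jV_j|\to0 .
\end{equation}

Let $u^*=\max_ju_j(\mathbf1)$. Fix $\eta>0$ and a finite set of $(k-1)$-step rules whose functions form an $\eta$-net of $\G_{k-1}$, uniformly on $[0,1]^d$. By the definition of $\delta_{k-1}$, we can choose a member $\ell_\xi$ of this net, measurably in $\xi$, such that
\[
\big|\P(A_u(x)\mid\xi)-\ell_\xi(u_1(x),\dots,u_d(x))\big|\le u^*\{\delta_{k-1}(u^*)+\eta\},\qquad x\in[0,1]^d.
\]
Under $\tilde\P$ we have $u^*\to0$ in probability, and $u^*/\bar u$ is uniformly integrable by (\ref{scheffe}). Also $\E u^*\le du$. The induction hypothesis and (\ref{scheffe}) now yield
\begin{equation}\label{ind}
\big|Q_u(x)-\tilde\E\,\ell_\xi(x_1V_1,\dots,x_dV_d)\big|\le d\eta+o(1).
\end{equation}
The function $\tilde\E\,\ell_\xi(x_1V_1,\dots,x_dV_d)$ is generated by a $k$-step rule: obtain $Z$ from $U$, take a first step with noise $Y$ and shifts $\mu_j$, and continue with the rule of $\ell_\xi$. As $\eta$ is arbitrary, i) follows.

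In ii) the $a_j$ do not depend on $u$, so they are equal within each block. Then $V_j=1$, and the function in (\ref{ind}) is a mixture of members of $\G_{k-1}$. Lemma \ref{lem1} i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $Q^{(l)}_u$ belong to the $l$-th return. Then
\begin{equation}\label{logG}
-\log G_n(x)=\frac1n\sum_{l=1}^nQ^{(l)}_{1/n}(x)+O(|x|_1^2/n).
\end{equation}
For $x\in[0,M]^d$ we have $Q_{1/n}(x)=MQ_{M/n}(x/M)$. By Lemma \ref{lem3} i) and convexity, $-\log G_n$ is within $o(1)$ of $\G_k$, uniformly on $[0,M]^d$. By compactness, any limit agrees on $[0,M]^d$ with a member of $\G_k$. By homogeneity that member does not depend on $M$. This proves i).

For ii), Lemma \ref{lem2} i) with $u=1/n$ attains the function of any $k$-step rule. A general $\ell\in\G_k$ is attained by moving sufficiently slowly with $n$ along a sequence of rules whose functions converge to $\ell$.
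\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The first claim in i) follows from (\ref{logG}) and Lemma \ref{lem3} ii). For the second, condition on $R_1$. The probability that $S_j$ and $S_{j'}$ both exceed $T$ is always at most $u$. By (\ref{blocks}) it is $o(u)$ when $R_{1,jj'}<1$. Now use bounded convergence.

For ii), choose $(k-1)$-step rules whose functions $\ell_N$ converge to $\ell$. Put $t_0=h_i=1/k$ and $z=B_{t_0}/t_0$. Choose numbers $z_N$ with $z_{N+1}\ge2z_N$ so large that two conditions hold for rule $N$: first, $z_N\ge z_*$, and second, the error in Lemma \ref{lem2} ii) is at most $1/N$ for all $T\ge z_N/2$. Define one model by using rule $N$ in (\ref{constr}) when $z\in[z_N,z_{N+1})$. When $z<z_1$, use the constant correlation matrix $(R-t_0\mathbf1\mathbf1^T)/(1-t_0)$ after time $t_0$.

In this model $(z,S_j)$ is bivariate normal, and $z-S_j$ is independent of $S_j$. With $I_T=[3T/4,5T/4]$ it follows that $\P(A_u(x),z\notin I_T)=o(u)$. Also $\nu_T(I_T)\to1$. The interval $I_T$ meets at most two of the intervals $[z_N,z_{N+1})$. Their indices tend to infinity with $T$ and satisfy $T\ge z_N/2$. Applying Lemma \ref{lem2} ii) on each of the two pieces gives $Q_u\to\ell$, and hence $G_n\to e^{-\ell}$.

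If the constant correlation matrix were used for every $z$, then $S$ would be exactly $N(0,R)$. So the total variation distance is at most $\P(z\ge z_1)$, which is below $\eta$ if $z_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The upper bounds in Theorems \ref{th4} and \ref{th5} are proved below without using the present theorem. They provide rules with $r_N$ steps whose functions converge to $\ell$. Choose $t_0\in(0,1)$ so small that $R-t_0\mathbf1\mathbf1^T$ is positive semidefinite.

For rule $N$, divide $[t_0,1]$ into $r_N$ equal intervals. Let its $Y_i$ be the normalized increments of a vector Brownian motion $B^{(N)}$, independent of everything else. Put $X_t=B_t\mathbf1$ for $t\le t_0$. If $z=B_{t_0}/t_0$ lies in $[z_N,z_{N+1})$, put
\[
dX_{t,j}=\Big(1-\frac{|\mu_{ij}|^2}{z^2h_i}\Big)^{1/2}dB_t+\frac{\mu_{ij}^T\,dB_t^{(N)}}{z\sqrt{h_i}},\qquad t_{i-1}<t\le t_i .
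\]
If $z<z_1$, continue with the constant correlation matrix of the preceding proof. Each coordinate is a continuous martingale with quadratic variation $t$, and so is a Brownian motion. On $\{z\ge z_1\}$ the vector $X_1$ is given by (\ref{constr}). The choice of the $z_N$ and the rest of the proof of Theorem \ref{th2} ii) apply without change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Consider $\ell=\ell_p$ as in Lemma \ref{lem1} ii), with $p_1\ne p_2$ strictly positive. The ratio $p_2/p_1$ takes two values $K_-=e^{-\alpha}$ and $K_+=e^\beta$, and every pair $\alpha,\beta>0$ occurs. These functions are dense among all $\ell_p$, so by convexity it suffices to prove the upper bound uniformly over them.

The function $\pi(K)=\ell(K,1)-K$ equals $1-K$ for $K\le K_-$, is affine on $[K_-,K_+]$, and vanishes for $K\ge K_+$. For a $k$-step rule put $\pi_W(K)=\E(W_2-KW_1)_+$. Then
\[
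\|\ell_W-\ell\|=\sup_{K>0}\frac{|\pi_W(K)-\pi(K)|}{1+K}.
\]
Write $\E_i$ for expectation given $U,Y_1,\dots,Y_i$, and define
\[
H_i=(W_{i1}W_{i2})^{1/2},\qquad w_i=\log(W_{i2}/W_{i1}),\qquad s_i=|\mu_{i2}-\mu_{i1}|.
\]
Shifting $Y_i$ by $(\mu_{i1}+\mu_{i2})/2$ shows that, for $f\ge0$,
\begin{equation}\label{hell}
\E_{i-1}\{H_if(w_i)\}=H_{i-1}e^{-s_i^2/8}\,\E_Zf(w_{i-1}+s_iZ),
\end{equation}
where $\E_Z$ averages over an independent standard normal $Z$. The overshoots
\begin{align*}
O_i^+&=e^{-\beta/2}(W_{i2}-K_+W_{i1})_+=2H_i\{\sinh((w_i-\beta)/2)\}_+,\\
O_i^-&=e^{\alpha/2}(K_-W_{i1}-W_{i2})_+=2H_i\{\sinh((-\alpha-w_i)/2)\}_+
\end{align*}
are submartingales starting at zero.

For $K\in[K_-,K_+]$, let
\[
\Gamma_K(y)=\frac{(y\wedge K-K_-)(K_+-y\vee K)}{K_+-K_-}\quad\text{for }K_-<y<K_+,
\]
and $\Gamma_K(y)=0$ otherwise. Subtract from $(y-K)_+$ the affine function that agrees with it at $y=K_\pm$. Evaluating at $y=e^{w_k}$, multiplying by $W_1$ and taking expectations gives
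\begin{equation}\label{green}
\pi_W(K)-\pi(K)=\frac{K-K_-}{K_+-K_-}e^{\beta/2}\E O_k^++\frac{K_+-K}{K_+-K_-}e^{-\alpha/2}\E O_k^--\E\{W_1\Gamma_K(e^{w_k})\}.
\end{equation}

\emph{Upper bound.} Put $\delta(w)=\{\min(1,w+\alpha,\beta-w)\}_+$. For $K_-<y<K_+$,
\[
\Gamma_K(y)\le(y\wedge K)\min(1-K_-/y,\,1-y/K_+)\le\sqrt{yK}\,\delta(\log y).
\]
Also $(K-K_-)/(K_+-K_-)\le K/K_+$. For $K$ outside $[K_-,K_+]$, the difference $\pi_W(K)-\pi(K)$ lies between zero and its value at the nearer endpoint. With $V_i=H_i\sqrt{\delta(w_i)}$, formula (\ref{green}) therefore gives
\begin{equation}\label{up1}
\|\ell_W-\ell\|\le\E O_k^++\E O_k^-+\E V_k .
\end{equation}
Take the rule with scalar shifts $\mu_{i1}=0$ and
\[
\mu_{i2}=s_i=\sigma_i\delta(w_{i-1}),\qquad\sigma_i^2=\{2/(k-i+2)\}^{1/2}\le1 .
\]
It stops moving once $w$ has left $(-\alpha,\beta)$.

If $\delta(w_{i-1})=1$, then (\ref{hell}) gives $\E_{i-1}V_i\le e^{-\sigma_i^2/8}V_{i-1}$. Otherwise, for one choice of sign, $\delta(w_{i-1}+s_iZ)\le\delta(w_{i-1})(1\pm\sigma_iZ)_+$. For all real $y$ we have $\sqrt{(1+y)_+}\le1+y/2-y^2/8+y^3/16+Cy^4$. So in both cases
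\[
\E_{i-1}V_i\le\exp(-\sigma_i^2/8+C\sigma_i^4)V_{i-1}.
\]
If $w_{i-1}\in(-\alpha,\beta)$, its distance from each endpoint is at least $s_i/\sigma_i$, and $s_i\le\sqrt{\delta(w_{i-1})}\le1$. By (\ref{hell}),
\[
\E_{i-1}(O_i^\pm-O_{i-1}^\pm)\le2H_{i-1}\E_Z\{\sinh(s_i(Z-1/\sigma_i)/2)\}_+\le CV_{i-1}e^{-1/(2\sigma_i^2)}.
\]
For other values of $w_{i-1}$ the increment is zero. Finally,
\begin{equation}\label{sched}
\sum_{h\le i}\frac{\sigma_h^2}8=\sqrt{\frac k8}-\sqrt{\frac{k-i}8}+O(1),\qquad\frac1{2\sigma_i^2}=\sqrt{\frac{k-i}8}+O(1),
\end{equation}
and $\sum_i\sigma_i^4=O(\log k)$. Since $V_0\le1$, the right side of (\ref{up1}) is at most $Ck^Ce^{-\sqrt{k/8}}$, whatever $\alpha$ and $\beta$ are.

\emph{Lower bound.} Fix $0<\eta<1/4$ and let $\theta=\arccos(0)/\eta$. Take $\alpha=1$ and $\beta=\eta e^{-\theta}$. Define
\[
f(y)=\sqrt y\,\cos(\eta\log(y/\beta))\quad\text{for }\beta e^{-\theta}\le y\le\eta,
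\]
and $f(y)=0$ for other real $y$. Then $f$ is continuous and nonnegative. On $(0,\infty)$ it satisfies $f''+(1/4+\eta^2)f/y^2\ge0$ in the sense of distributions.

For an arbitrary $k$-step rule put $F_i=H_if(\beta-w_i)$ and $\epsilon=\|\ell_W-\ell\|$. Using (\ref{green}) at $K=K_\pm$ and then at $K=1$, we get $\E O_k^\pm\le C\epsilon$ and $\E\{W_1\Gamma_1(e^{w_k})\}\le C\epsilon$. The function $w\mapsto f(\beta-w)$ has compact support in $(-\alpha,\beta)$. Hence
\begin{equation}\label{low1}
\E F_k+\E O_k^+\le C_\eta\epsilon .
\end{equation}
Now let $\sigma_i^2=\{2/(k-i+m)\}^{1/2}$, where $m$ is large and depends only on $\eta$. Suppose that $F_{i-1}>0$, and write $y=\beta-w_{i-1}$. There are two cases.

Suppose first that $s_i\le\sigma_iy$. Put $\kappa^2=(1/4+\eta^2)/\{(1-\eta)y\}^2$. For $0\le h\le\eta y$ we have $\kappa h<1$, and so
\[
f(y+h)+f(y-h)-2f(y)\cos\kappa h=\int_{-h}^h\frac{\sin\kappa(h-|t|)}\kappa\,(f''+\kappa^2f)(y+t)\,dt\ge0 .
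\]
Using $f\ge0$ for larger $h$, we obtain for all $h\ge0$
\[
\tfrac12\{f(y+h)+f(y-h)\}\ge f(y)\{1-\kappa^2h^2/2-h^4/(\eta y)^4\}.
\]
Insert $h=s_i|Z|$ in (\ref{hell}), and note that $s_i\le\eta\sigma_i$. If $m$ is large enough, then
\[
\E_{i-1}F_i\ge q_iF_{i-1},\qquad q_i=\exp\{-(1+C\eta)\sigma_i^2/8\}.
\]

Suppose next that $s_i>\sigma_iy$. Here $O_{i-1}^+=0$. By Jensen's inequality $\E_{i-1}O_i^+$ increases with $s_i$, so it is at least its value at $s_i=\sigma_iy$. For $b\ge1$ we have $\E(Z-b)_+\ge cb^{-2}e^{-b^2/2}$. Since $y\ge\beta e^{-\theta}$ and $f\le1$, formula (\ref{hell}) gives
\[
\E_{i-1}(O_i^+-O_{i-1}^+)\ge b_iF_{i-1},\qquad b_i=c_\eta\sigma_i^3e^{-1/(2\sigma_i^2)}.
\]

In both cases, and trivially when $F_{i-1}=0$,
\[
q_iF_{i-1}\le\E_{i-1}F_i+b_i^{-1}\E_{i-1}(O_i^+-O_{i-1}^+).
\]
Divide by $\Pi_i=q_1\cdots q_i$, take expectations and sum over $i$. This yields
\[
\sqrt\beta=F_0\le\frac{\E F_k}{\Pi_k}+\frac{\E O_k^+}{\min_ib_i\Pi_i}.
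\]
The relations (\ref{sched}) still hold, with remainders depending on $\eta$. So both denominators are at least $\exp\{-(1+C\eta)\sqrt{k/8}-C_\eta\log(2k)\}$. By (\ref{low1}),
\[
\liminf_{k\to\infty}\frac{\log\mathcal E_2(k)}{\sqrt{k/8}}\ge-(1+C\eta).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
\emph{Upper bound.} Let $P_1,\dots,P_d$ be probability measures with densities $W_1,\dots,W_d$ relative to a common one. Then
\begin{equation}\label{bayes}
\ell_W(x)=\sup_{\hat\jmath}\sum_{j=1}^dx_jP_j(\hat\jmath=j),
\end{equation}
where the supremum is over measurable maps into $\{1,\dots,d\}$. Changing each $P_j$ by at most $\gamma$ in total variation thus changes this function by at most $\gamma$ in norm.

By Lemma \ref{lem1} it suffices to approximate a function $\ell_p$. Put
\[
a=8\log d,\qquad t_i=a\log\frac{k+1}{k+1-i},\qquad h_i=t_i-t_{i-1}.
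\]
Let $P_j$ be the law of the path $\xi_t=te_\omega+B_t$, $0\le t\le t_k$, where $\omega$ has law $p_j$ and $B$ is an independent $d$-dimensional Brownian motion. The largest coordinate of $\xi_t$ fails to identify $\omega$ with probability at most $de^{-t/4}/2$. Since $\log d\ge1$,
\begin{equation}\label{decode}
\min(1,de^{-t/4})\le(de^{-t/4})^{1/\log d}=e^{1-2t/a}.
\end{equation}
A decision based on $\xi$ can be imitated from $\omega$ by simulation. Conversely, a decision based on $\omega$ can be imitated from $\xi_{t_k}$, up to the error just bounded. By (\ref{bayes}), the function associated with $P_1,\dots,P_d$ is within $e/(k+1)^2$ of $\ell_p$.

Let $m_j(t,\xi_t)$ be the conditional mean of $e_\omega$ given the path up to $t$, when $\omega$ has law $p_j$. By Bayes' formula it depends on the path only through $\xi_t$. It is a martingale of norm at most one, and it is the drift of $\xi$ in its own filtration. The function $v(t)=\E|e_\omega-m_j(t,\xi_t)|^2$ is nonincreasing. By (\ref{decode}) it is at most $\min(1,e^{1-2t/a})$.

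Let $\tilde P_j$ be the law obtained by freezing the drift at $m_j(t_{i-1},\xi_{t_{i-1}})$ on each interval $(t_{i-1},t_i]$. Its density relative to Wiener measure has the form (\ref{W}), with $Y_i=(\xi_{t_i}-\xi_{t_{i-1}})/\sqrt{h_i}$ and $\mu_{ij}=\sqrt{h_i}\,m_j(t_{i-1},\xi_{t_{i-1}})$. So the function associated with $\tilde P_1,\dots,\tilde P_d$ belongs to $\G_k$.

By Girsanov's theorem and the orthogonality of martingale increments, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P_j\,\|\,\tilde P_j)=\frac12\sum_{i=1}^k\int_{t_{i-1}}^{t_i}\{v(t_{i-1})-v(t)\}\,dt\le\frac12\sum_{i=1}^kh_i\{v(t_{i-1})-v(t_i)\}.
\]
We have $h_i\le a/(k+1-i)\le2ae^{t_{i-1}/a}/(k+1)$. The last sum, with its factor $1/2$, is therefore at most
\[
\frac a{k+1}\int_0^\infty e^{t/a}\{-dv(t)\}=\frac a{k+1}\Big\{v(0)+\frac1a\int_0^\infty e^{t/a}v(t)\,dt\Big\}\le\frac{4a}{k+1}.
\]
By Pinsker's inequality the total variation distance is at most $4\sqrt{\log d/(k+1)}$. Adding $e/(k+1)^2$ gives the upper bound.

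\emph{Lower bound.} It suffices to treat $d=3$, since the target can be extended by independent coordinates and then evaluated at $x_4=\dots=x_d=0$. Let $\ell^*$ be as in (\ref{star}), and suppose that a $k$-step rule satisfies $\|\ell_W-\ell^*\|\le\epsilon$ with $\epsilon>0$. Put $\delta=48\epsilon$. We may assume that $\delta\le1/10$.

Since $\ell^*(1,1,0)=\ell^*(1,1,2)=2$, we have
\[
\E\min(W_1,W_2)\le2\epsilon,\qquad\E\{\max(W_1,W_2)-2W_3\}_+\le4\epsilon .
\]
The variable $W_1+W_2-2W_3$ has mean zero, so $\E|W_1+W_2-2W_3|\le12\epsilon$.

From now on we work under the measure with density $W_3$. Put $L_i=W_{i1}/W_{i3}$, $M_i=W_{i2}/W_{i3}$ and $N_i=L_i+M_i-2$. These are martingales, with
\[
L_i=L_{i-1}e^{a_i^TY_i'-|a_i|^2/2},\qquad M_i=M_{i-1}e^{b_i^TY_i'-|b_i|^2/2}.
\]
Here $a_i=\mu_{i1}-\mu_{i3}$ and $b_i=\mu_{i2}-\mu_{i3}$, and $Y'_i=Y_i-\mu_{i3}$ is standard normal given the past. The bounds above become $\E|N_k|\le12\epsilon$ and $\E\min(L_k,M_k)\le2\epsilon$. Let $\tau$ be the first $i$ at which $|N_i|>\delta$ or $\min(L_i,M_i)<1/2$, and let $\tau=k$ if there is none. Before $\tau$, both $L_i$ and $M_i$ lie in $[1/2,2]$. Put $s_i=\min(1,|a_i|^2+|b_i|^2)$.

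First we show that the steps cannot all be small. By Markov's inequality, with probability at least $1-1/4-4\epsilon\ge1/2$ we have both $|N_\tau|\le\delta$ and $\min(L_\tau,M_\tau)<1/2$. On this event $\max(L_\tau,M_\tau)>1.4$. Hence
\[
1-\E\sqrt{L_\tau M_\tau}=\tfrac12\E\big(\sqrt{L_\tau}-\sqrt{M_\tau}\big)^2\ge1/20 .
\]
The left side also equals
\[
\E\sum_{i\le\tau}\sqrt{L_{i-1}M_{i-1}}\,\big(1-e^{-|a_i-b_i|^2/8}\big)\le1.05\,\E\sum_{i\le\tau}s_i .
\]
Therefore
\begin{equation}\label{move}
\E\sum_{i\le\tau}s_i\ge1/21 .
\end{equation}

Next we show that each step spreads out $N$. With $g(y)=(\delta^2+y^2)^{1/2}$, we claim that on $\{i\le\tau\}$
\begin{equation}\label{onestep}
\E_{i-1}g(N_i)-g(N_{i-1})\ge c\min(s_i^2/\delta,\,s_i).
\end{equation}
Write $Y_i'=\lambda Y+\sqrt{1-\lambda^2}\,\tilde Y$ with $Y$ and $\tilde Y$ independent standard normal. Averaging $N_i$ over $\tilde Y$ replaces $(a_i,b_i)$ by $(\lambda a_i,\lambda b_i)$, and by Jensen's inequality it does not increase the left side. So we may assume that $|a_i|^2+|b_i|^2=s_i\le1$.

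Given the past, expand $X=N_i-N_{i-1}$ into Hermite components $X_q$, $q\ge1$. Then
\[
\|X_q\|_2=(q!)^{-1/2}\big\|L_{i-1}a_i^{\otimes q}+M_{i-1}b_i^{\otimes q}\big\| .
\]
The two tensors cannot cancel when $q=2$, as their inner product is a positive multiple of $(a_i^Tb_i)^2$. So $\|X\|_2\ge cs_i$. For $q\ge2$ we have $\|X_q\|_2\le2s_i/\sqrt{q!}$. Hypercontractivity states that $\|X_q\|_4\le3^{q/2}\|X_q\|_2$ (Janson (1997), Theorem 5.10), and hence $\|X\|_4\le C\|X\|_2$. By the Paley--Zygmund inequality, $|X|\ge cs_i$ with conditional probability at least $c$.

The function $g$ is convex, with $g''\ge c/\delta$ on $[-2\delta,2\delta]$. So for $|y|\le\delta$,
\[
g(y+X)-g(y)-g'(y)X\ge c\min(X^2/\delta,\,|X|).
\]
Taking conditional expectations at $y=N_{i-1}$ proves (\ref{onestep}).

For $0<\kappa\le1$ and $s\ge0$ we have $\min(s^2/\delta,s)\ge\kappa s-\kappa^2\delta$. Summing (\ref{onestep}) and using (\ref{move}), we obtain
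\[
12\epsilon\ge\E|N_\tau|\ge\E g(N_\tau)-g(0)\ge c(\kappa/21-k\kappa^2\delta).
\]
Take $\kappa=\min\{1,1/(42k\delta)\}$. Then $\epsilon\ge c\min\{1,1/(k\epsilon)\}$, and so $\epsilon\ge c/\sqrt k$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{International Conference on Learning Representations}.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.
\item Brunick, G. and Shreve, S. (2013). Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23, 1584--1628.
\item de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.
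\item Deschatre, T. (2016). On the control of the difference between two Brownian motions: a dynamic copula approach. \emph{Depend. Model.} 4, 141--160.
\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 7423--7426.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\item Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. \emph{Bernoulli} 21, 38--61.
\item Engle, R. (2002). Dynamic conditional correlation. \emph{J. Bus. Econom. Statist.} 20, 339--350.
\item Geiss, S. (2002). Quantitative approximation of certain stochastic integrals. \emph{Stoch. Stoch. Rep.} 73, 241--270.
\item H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
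\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jaworski, P. and Krzywda, M. (2013). Coupling of Wiener processes by using copulas. \emph{Statist. Probab. Lett.} 83, 2027--2033.
\item Liao, X., Peng, L., Peng, Z. and Zheng, Y. (2015). Dynamic bivariate normal copula. arXiv:1505.03762.
\item Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance Math. Econom.} 48, 153--160.
\item Molchanov, I. (2008). Convex geometry of max-stable distributions. \emph{Extremes} 11, 235--259.
\item Patton, A. J. (2006). Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47, 527--556.
\item Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.
\end{list}

\end{document}
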